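# Two Hits per Question Suffice: Unconditional Lower Bounds for Dynamic Programs in Question–Evidence Chunking

Claude

*Autonomous unpublished manuscript*

## Abstract

QESChunker builds a retrieval index by maximizing hit-gated evidence coverage. It partitions $n$ blocks into $K$ chunks with an $O(nKW)$ dynamic program, where $W$ is the number of admissible lengths, and its overlapping variant is NP-hard. We bound how far exact dynamic programming can go in both settings. Our programs read the question weights, form affine functions and nonnegative combinations for free, and pay for each maximum. Let $L$ be the maximum chunk length. For partitions, if the mean chunk length lies well inside the length window, $m$ questions can force $\Omega(K\min\{m,nW\})$ maxima once $m$ exceeds a constant multiple of $KL$. This is tight up to a logarithmic factor, and up to a constant when $m=\Omega(nW)$. With overlap, a document of $O(L^3)$ blocks can force $2^{L-6}-1$ maxima, and the base $2$ is optimal for equal-length chunks. On the same instances, every exact linear formulation needs $1.5^{L-6}$ inequalities. The bounds use one evidence block and at most two hits per question, and no complexity hypothesis.

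## 1 Introduction

Retrieval-augmented generation indexes a document as a collection of chunks. Zhao et al. (2026) choose the chunks by supervised optimization. An evidence block counts for a question when some chunk contains both that block and one of the question's hits. They solve the non-overlapping problem by dynamic programming, prove the overlapping problem NP-hard, and approximate the latter greedily.

The cost of exact optimization remains open in both settings. The chunk gains in the partition problem come from a structured coverage function, which a better recurrence might exploit. The NP-hardness proof lets the chunk length grow with the input and does not determine how the cost depends on that length.

We study both questions for dynamic programs whose recurrences may depend on the document, the evidence and the hits, but not on how often each question is asked. In this model the lower bounds are unconditional.

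We contribute the following.

1. **A nearly tight bound for partitions.** A range-maximum sweep uses $O(K(n+m)\log n)$ maxima for $m$ questions with one evidence block each. If $2L_{\min}\le n/K\le L/2$, $36\le L\le n/9$, and $m$ is at least a constant multiple of $KL$, then $\Omega(K\min\{m,nW\})$ maxima can be necessary. In this range the $O(nKW)$ recurrence is optimal in the worst case (§4).

2. **The exact exponential base for equal-length overlap.** Overlap selection with maximum length $L$ can express every quadratic function of $L-6$ bits. It therefore needs $2^{L-6}-1$ maxima, while $2^Ln^{O(1)}$ suffice for equal-length chunks. The construction also gives a $2^{\Omega(\sqrt n)}$ bound and an exponential bound for linear programs (§5).

## 2 Related Work

**Chunking and hop-constrained paths.** The hardness proof of Zhao et al. (2026) builds on Bergren et al. (2022) and writes a grid row by row along the document. We reuse that encoding. Kociumaka and Polak (2023) show that Bellman–Ford is optimal for hop-bounded paths under the APSP and min-plus convolution hypotheses. Both hypotheses have since been refuted (Alman and Vassilevska Williams, 2026). Our partition construction adapts their idea of coupling three choices through the hop count. It must also fit a length window and be generated by few questions.

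**Lower bounds for dynamic programming.** Unconditional bounds for monotone and tropical computation go back to Schnorr (1976) and Jerrum and Snir (1982). Jukna and Schnitger (2016) treat shortest paths in switching networks, and Kluk and Nederlof (2025) treat bounded path-width. Our model is the stronger one of input-convex maxout networks, which Hertrich and Loho (2024) bound through extension complexity. Proposition 1 combines two known ideas: bounding complexity by a clique in the graph of a polytope (Bondarenko, 1983), and the rigidity of triangles, used for depth bounds by Valerdi (2024) and Bakaev et al. (2025).

**Quadratic optimization in the plane.** Any two vertices of the correlation polytope are adjacent (Padberg, 1989), and its extension complexity is exponential (Kaibel and Weltge, 2015). Crossing wires are a standard way to move such hardness into planar or geometric problems (Avis and Tiwary, 2015; Nguyen et al., 2023). Our encoding loses only an additive constant between $L$ and the number of variables, which is what determines the base.

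## 3 Problem Setup and Computational Model

### 3.1 Blocks, questions, and weights

A document has blocks $1,\dots,n$, and a chunk is an interval $C=[a,b]$ of blocks. Admissible lengths lie between $L_{\min}$ and $L=L_{\max}$, and $W=L-L_{\min}+1$. Question $j\in\{1,\dots,m\}$ has an evidence set $R_j$ and a hit set $H_j$. A chunk $C$ covers the pair $(j,r)$ if $r\in C\cap R_j$ and $C\cap H_j\ne\varnothing$.

For a set $S$ of chunks, let $v_j(S)$ be the fraction of $R_j$ that is covered. Given question weights $x\in(0,\infty)^m$ and a structural reward $\lambda(b)\ge0$ for ending a chunk at $b$, put

$$f_x(S)=\langle x,v(S)\rangle+\sum_{[a,b]\in S}\lambda(b),\qquad F(x)=\max_{S\text{ feasible}}f_x(S).$$

In Setting 1, the feasible sets are the partitions into exactly $K$ admissible chunks. Zhao et al. also admit whole oversized paragraphs there, and our results hold with or without this exception. In Setting 2, the feasible sets are the sets of admissible chunks of total length at most a budget $B$.

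Zhao et al. use $x_j=1/m$, so other weights arise when questions repeat. All our lower bounds take $\lambda=0$, $|R_j|=1$ and $|H_j|\le2$. Hit sets can be padded with blocks at distance at least $L$ from the evidence.

### 3.2 Max-affine programs

Fix everything except $x$. A *program* is a finite sequence of functions of $x$, called steps, whose last step is $F$. Each step is one of:

- an affine function of $x$ with arbitrary real coefficients;
- a nonnegative linear combination of earlier steps;
- the maximum of two earlier steps.

The *size* of a program is its number of maximum steps. Chunk gains, prefix sums and their differences are therefore free. The recurrence of Zhao et al. has size $O(nKW)$.

When $\lambda=0$, it makes no difference if correctness is required only for positive rational weights summing to one. Continuity extends it to the open simplex, and multiplying every constant term by $\sum_jx_j$ extends it to all $x$.

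### 3.3 Pairwise ties force maxima

Call a family $\mathcal S$ of feasible solutions *pairwise tied* if, for any distinct $S,S'\in\mathcal S$, some $x\in(0,\infty)^m$ has exactly $S$ and $S'$ as its optimal solutions.

**Proposition 1 (Tie bound).** *Let $\lambda=0$. If $\mathcal S$ is pairwise tied and $|\mathcal S|\ge3$, then every program has size at least $|\mathcal S|-1$.*

*Proof sketch.* Each member of $\mathcal S$ is the unique optimum on an open region, and any two of these regions share a wall. Say that a step separates two members if it equals different affine functions on their regions. Nonnegative combinations separate no new pairs, and a maximum joins at most two groups of pairwise separated members. Since $F$ separates all pairs, $|\mathcal S|-1$ joins are needed. The full proof is in Appendix A.

## 4 Setting 1: Non-overlap Partition

### 4.1 A faster program for sparse supervision

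**Proposition 2 (Upper bound).** *Let $N=n+\sum_j|R_j|$. Every feasible partition instance has a program of size $O(K\min\{N\log n,\;nW\})$.*

*Proof.* The second bound is that of Zhao et al. For the first, consider a pair $(j,r)$. Let $h^-$ be the last hit at or before $r$, or $0$ if there is none. Let $h^+$ be the first hit at or after $r$, or $\infty$. The chunk $[t+1,i]$ covers the pair in exactly two disjoint cases:

$$t<h^-\ \text{ and }\ i\ge r,\qquad\text{or}\qquad h^-\le t<r\ \text{ and }\ i\ge h^+.$$

Let $f(i,k)$ be the optimum for the first $i$ blocks and $k$ chunks.

> **Algorithm 1: Range-maximum sweep**
>
> Set $f(0,0)=0$ and all other states to $-\infty$. For $k=1,\dots,K$, initialize $X[t]=f(t,k-1)$ for all $t$. Then, for $i=1,\dots,n$:
>
> 1. For each pair with $r=i$, add $x_j/|R_j|$ to $X[t]$ for all $t<h^-$.
> 2. For each pair with $h^+=i$, add $x_j/|R_j|$ to $X[t]$ for all $h^-\le t<r$.
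> 3. Set $f(i,k)=\lambda(i)+\max\{X[t]:[t+1,i]\text{ is admissible}\}$.
>
> Return $f(n,K)$.

In line 3, $X[t]$ equals $f(t,k-1)$ plus the coverage gain of $[t+1,i]$, so the sweep is correct. The admissible values of $t$ form one range and at most one further point.

Store $X$ in a standard segment tree, where each node holds an additive tag plus the maximum of its children. Each range update or query costs $O(\log n)$ maxima, and there are $O(KN)$ of them. The tags are linear in $x$. The entries equal to $-\infty$ do not depend on $x$ and can be omitted. Hence the computation is a program. ∎

### 4.2 The hit gate expresses arbitrary gains

For an interval $I$, let $e_I(C)=\mathbf 1[I\subseteq C]$. The question $R=\{a\}$, $H=\{b\}$ has coverage indicator $e_{[a,b]}$. For $a<r<b$, the question $R=\{r\}$, $H=\{a,b\}$ has coverage indicator

$$e_{[a,r]}+e_{[r,b]}-e_{[a,b]}.\tag{1}$$

A second hit thus supplies a negative coefficient.

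Let $\mathcal I$ be a family of intervals, each with at least two blocks. Call it *splittable* if it contains every two-block interval, and every longer $[a,b]\in\mathcal I$ has some $a<r<b$ with $[a,r],[r,b]\in\mathcal I$.

**Proposition 3 (Signed gains).** *For splittable $\mathcal I$ there are at most $2|\mathcal I|$ questions with the following property. For all real $(c_I)_{I\in\mathcal I}$ there are positive weights $x$ such that*

$$\langle x,v(S)\rangle-\sum_{C\in S}\sum_{I\in\mathcal I}c_Ie_I(C)$$

*is the same for every partition $S$ into $K$ chunks.*

*Proof.* Give every interval its one-hit question. Give every interval with more than two blocks also the two-hit question for one of its splits.

Process the longer intervals by decreasing length, keeping residual coefficients that start at $c_I$. At $I$, choose positive weights $y$ and $y'$ for its one-hit and two-hit questions so that $y-y'$ is the residual of $I$. To account for (1), subtract $y'$ from the residuals of its two parts.

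Finally, give each two-block question its residual plus a common constant $c$ large enough to make all these weights positive. The constant adds $c(|C|-1)$ to each chunk, and hence $c(n-K)$ to each partition. ∎

These terms can single out one chunk:

$$\mathbf 1\big[C=[a,b]\big]=\big(e_{[a,b]}-e_{[a-1,b]}-e_{[a,b+1]}+e_{[a-1,b+1]}\big)(C).\tag{2}$$

Terms whose interval leaves the document are zero. A one-block term sums to $1$ over every partition and can be ignored.

### 4.3 A nearly matching lower bound

**Theorem 1 (Partition lower bound).** *There are absolute constants $c_0,c_1>0$ with the following property. If*

$$2L_{\min}\le n/K\le L/2,\qquad 36\le L\le n/9,\qquad m\ge c_1KL,$$

*then some instance with $\lambda=0$ and at most $m$ questions, each with one evidence block and at most two hits, requires programs of size at least $c_0K\min\{m,nW\}$.*

*Proof sketch.* View the chunk $[t+1,i]$ as an arc $t\to i$. Set

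$$M=\min\{m/c_1,\,nL\},\quad w=\lfloor L/12\rfloor,\quad T=\Big\lfloor\frac n{100w}\Big\rfloor,\quad q=\Big\lceil\frac{Kw}n\Big\rceil,\quad d=\min\Big\{w,\Big\lceil\frac Mn\Big\rceil\Big\}.$$

For $0\le\tau<3T$, *period* $\tau$ starts at position $12w\tau$. For $0\le\sigma\le 2w$, *lane* $\sigma$ has the nodes $12w\tau+\sigma$. Let $U=\{1,\dots,w\}$ and $V=\{w+1,\dots,2w\}$, and assign to each lane in $U$ a set of $d$ neighbors in $V$.

In a given period, a *direct* lane has one arc to its next node. A *slow* lane reaches its next node by a path through its own *midpoints*, which we specify by their offsets from the start of the period. Unmentioned lanes have no arcs. There are three stages of $T$ periods each.

1. Lane $0$ is slow, with midpoints at offsets $6w+iL_{\min}$ for $0\le i<q$. The lanes in $U$ are direct. Each midpoint has a *switch arc* to the next node of every lane in $U$.
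2. Each lane $\sigma\in U$ is slow, with one midpoint at offset $6w+\sigma$. The lanes in $V$ are direct. The midpoint of $\sigma$ has a switch arc to the next node of each neighbor of $\sigma$.
3. The lanes in $V$ are direct, and lane $0$ is slow as in stage 1. The node of each lane in $V$ has a switch arc to every midpoint of the same period.

Discard the arcs that end beyond $36wT$. Append a fixed *tail* path from $36wT$ to $n$ with $K-3T-Tq-2$ arcs.

The $K$-arc paths from $0$ to $n$ number $\Omega(KM)$, and the union of two of them contains no third. Proposition 3 realizes arbitrary arc rewards with $O(M)$ questions, so these paths are pairwise tied. Appendix B verifies each claim.

When $L=O(n/K)$, already $O(n)$ questions force $\Omega(nK)$ maxima. Throughout the stated range of $n$, $K$ and $L$, $O(nW)$ questions force $\Omega(nKW)$ maxima.

## 5 Setting 2: Overlap Selection

### 5.1 An exact program for short chunks

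**Proposition 4 (Upper bound).** *Every overlap instance has a program of size $4^Ln^{O(1)}$. The base improves to $(3+\sqrt5)/2<2.62$ if $\lambda=0$, and to $2$ if $L_{\min}=L$.*

*Proof.* We may assume $B\le n^3$. Scan $r=1,\dots,n$ and choose the chunks that start at $r$. The state consists of the budget spent and the set $A$ of inclusion-maximal selected chunks containing $r$. This set determines which pairs $(j,r)$ are covered.

A transition specifies the longest new chunk, if any, and the total length of the new chunks. The best structural reward for those two values is a constant. Each state therefore has polynomially many transitions, all with affine gains.

No member of $A$ contains another, so $A$ is determined by its sets of left and right endpoints. This gives at most $4^L$ possibilities, and at most $2^L$ for equal lengths.

If $\lambda=0$, take an optimum with the fewest chunks. Any two of its overlapping chunks have a union longer than $L$, since otherwise they could be merged. Thus the intervals $[b-L+1,a]$, for $[a,b]\in A$, are disjoint subintervals of $[r-L+1,r]$. The number $a_L$ of such families satisfies $a_0=1$ and $a_L=a_{L-1}+\sum_{i<L}a_i$. Hence $a_L=3a_{L-1}-a_{L-2}$, which gives the stated base. ∎

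### 5.2 Overlap expresses every quadratic function

**Theorem 2 (Quadratic encoding).** *There is an absolute constant $c_2$ with the following property. Let $s$ be an integer with $1\le s\le L/8$, let $n\ge c_2L^3/s$, and let $L_{\min}\le L$ be arbitrary. There is an instance with $\lambda=0$ and $O(n)$ questions, each with one evidence block and at most two hits, that has distinct feasible solutions $S_z$ for $z\in\{0,1\}^\nu$, where $\nu\ge L-6s$, such that:*

1. *every product $z_iz_j$, including the case $i=j$, is an affine function of $v(S_z)$;*
2. *for every polynomial $Q$ of degree at most two, some positive weights make the optimal solutions exactly those $S_z$ for which $z$ maximizes $Q$ on $\{0,1\}^\nu$.*

*Proof sketch.* Put $D=L-1$ and identify the full-length chunk $[p,p+D]$ with its start $p$. For $0\le i,i'<D$, the following questions are available.

| Type | Evidence | Hits | Starts that cover it |
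|---|---|---|---|
| Run | $\{p+i\}$ | $\{p+D\}$ | $[p,p+i]$ |
| Hook | $\{p+D\}$ | $\{p+i,\ p+2D-i'\}$ | $[p,p+i]\cup[p+D-i',p+D]$ |

Arrange the starts in rows of $D$ cells, so that $p+D$ lies below $p$. A run is then a horizontal segment. A hook is a segment that starts in some column, together with a segment in the next row that ends in that column. In particular, two vertically adjacent cells form a hook.

We label some cells by Boolean functions of $z$, and let $S_z$ consist of the cells whose label is $1$. The first row carries the variables $z_1,\dots,z_\nu$. Below it we stack layers of the following tiles, where $\alpha$ and $\beta$ are literals and dots are unlabeled cells:

$$
\underset{\text{keep}}{\begin{array}{|c|}\hline\alpha\\ \bar\alpha\\ \alpha\\\hline\end{array}}
\qquad
\underset{\text{shift (or its mirror image)}}{\begin{array}{|cc|}\hline\alpha&\cdot\\ \bar\alpha&\alpha\\ \cdot&\bar\alpha\\\hline\end{array}}
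\qquad
\underset{\text{swap}}{\begin{array}{|ccccccc|}\hline
\alpha&\cdot&\cdot&\cdot&\cdot&\cdot&\beta\\
\bar\alpha&\alpha\beta&\alpha\bar\beta&\bar\alpha\bar\beta&\bar\alpha\beta&\alpha&\bar\beta\\
\beta&\cdot&\cdot&\cdot&\cdot&\bar\alpha&\cdot\\\hline\end{array}}
$$

The tiles in a layer occupy disjoint columns, and every variable passes through one of them. The bottom row of a layer is the top row of the next.

The labels can be enforced by requiring exactly one selected cell in certain runs and hooks. We arrange the tiles to reverse the order of the variables, so every pair meets in a swap, where its product appears. A waiting variable occupies just one column, and five spare columns suffice for each swap in progress. Appendix C gives the schedule, the constraints, the budget and the weights.

### 5.3 Exponential lower bounds

The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set maps affinely onto it. It does not increase on passing to a face or an affine image. Kaibel and Weltge (2015) prove that the correlation polytope $\operatorname{conv}\{zz^{\mathsf T}:z\in\{0,1\}^\nu\}$ has extension complexity at least $1.5^\nu$.

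**Theorem 3 (Overlap lower bound).** *On the instance of Theorem 2, every program has size at least $2^{L-6s}-1$. The polytope $\operatorname{conv}\{v(S):S\text{ feasible}\}$ has extension complexity at least $1.5^{L-6s}$.*

*Proof.* Fix $z\ne z'$ and let $J=\{i:z_i\ne z'_i\}$. For $u\in\{0,1\}^\nu$, the indicator $y_i=\mathbf 1[u_i\ne z_i]$ is affine in $u$. The quadratic

$$Q(u)=-\sum_{i\notin J}y_i-\sum_{i,j\in J}(y_i-y_j)^2$$

is nonpositive and vanishes exactly at $z$ and $z'$. By Theorem 2, the $2^\nu\ge4$ solutions $S_z$ are pairwise tied, so Proposition 1 gives the first claim.

Taking $Q=0$ shows that $\operatorname{conv}\{v(S_z)\}$ is a face of the polytope. By part 1 of Theorem 2, this face maps affinely onto the correlation polytope. ∎

With $s=1$, a document of $O(L^3)$ blocks requires size $2^{L-6}-1$. This excludes programs of size $(2-\varepsilon)^Ln^{O(1)}$ for every fixed $\varepsilon>0$, so the base in Proposition 4 is optimal for equal lengths. With $L=8s$ and $n=\Theta(s^2)$, both bounds become $2^{\Omega(\sqrt n)}$.

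## 6 Limitations

The program bounds do not cover algorithms that branch on the weights, subtract intermediate maxima, or use algebraic operations on their digits. They concern exact optimization on worst-case supervision and say nothing about approximation or typical corpora.

Two quantitative gaps remain. The partition bound assumes $m\ge c_1KL$ and leaves a logarithmic factor when $m$ is well below $nW$. For variable-length overlap, the optimal base is only located between $2$ and $2.62$ without structural rewards, and between $2$ and $4$ with them.

## 7 Conclusion

With two hits per question, the coverage objective can express arbitrary chunk gains for partitions and arbitrary quadratics in $L-6$ bits for overlapping indices. Among max-affine programs, and in the stated parameter range, the $O(nKW)$ recurrence is therefore optimal for dense supervision, and the range-maximum sweep is optimal up to a logarithm for sparser supervision. For equal-length overlap, the optimal exponential dependence on chunk length is $2^L$.

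## Appendix A. Proof of Proposition 1

**Regions and walls.** The coverage vectors of any three members of $\mathcal S$ are affinely independent. Otherwise one of them would lie in the affine hull of the other two, and it would also be optimal at their tie point. In particular, the vectors are distinct.

Let $D_S$ be the open convex set of positive weights at which $S$ is the unique optimum. Take a small ball around a tie point of $S$ and $S'$. The hyperplane $\langle x,v(S)-v(S')\rangle=0$ splits it into one open half in $D_S$ and one in $D_{S'}$. So every $D_S$ is nonempty.

**Separation is all or nothing.** Every step $h$ is continuous and convex. Let $A(h)$ be the set of $S\in\mathcal S$ such that $h$ agrees on $D_S$ with an affine function $h^S$. Say that $h$ *separates* $S,S'\in A(h)$ if $h^S\ne h^{S'}$.

By continuity, $h^S$ and $h^{S'}$ agree on the wall between the two regions. Hence

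$$h^S(x)-h^{S'}(x)=\theta_{SS'}\,\langle x,v(S)-v(S')\rangle$$

for some real $\theta_{SS'}=\theta_{S'S}$. Sum this identity around a triangle in $A(h)$. Affine independence forces its three coefficients to be equal, so $\theta$ is constant over all pairs in $A(h)$. Therefore, if $h$ separates one pair, it separates every pair in $A(h)$.

**Counting maxima.** We process the steps in order and build a graph on $\mathcal S$. We maintain that every pair separated by a processed step is connected.

An affine step separates no pair.

Suppose $h$ is a combination of earlier steps with positive coefficients. If a sum of convex functions is affine on $D_S$, then so is every summand. Thus any pair separated by $h$ is separated by a summand, and no edge is needed.

Suppose $h=\max\{h_1,h_2\}$ separates some pair. For $S\in A(h)$, choose a point of $D_S$ and an index $i$ with $h_i=h$ at that point. On the open convex set $D_S$, the convex function $h_i-h^S$ attains its maximum $0$, so it vanishes identically. These choices split $A(h)$ into sets $A_1$ and $A_2$. Any two members of $A_i$ are separated by $h$, hence by $h_i$, and so are already connected. At most one new edge connects all of $A(h)$.

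The final step $F$ separates all pairs, so the graph is connected. It has at least $|\mathcal S|-1$ edges, and each maximum step added at most one. ∎

## Appendix B. Full proof of Theorem 1

The graph and parameters are those of §4.3.

**Admissible lengths.** The hypotheses give

$$w\ge3,\qquad 12w\le L\le16w,\qquad L_{\min}\le4w,\qquad T\ge\max\Big\{1,\frac n{200w}\Big\},\qquad \frac{Kw}n\ge\frac18.$$

Also $(q-1)L_{\min}\le KwL_{\min}/n\le w/2$. Lane offsets therefore lie in $[0,2w]$ and midpoint offsets in $[6w,7w]$. Arcs between midpoints have length $L_{\min}$, and all other arcs of the three stages have length between $4w$ and $12w$. All of them are admissible.

For the tail, note that $36wT\le n/2$ and

$$3T+Tq+2\le T(q+5)\le 49\,TKw/n\le K/2.$$

The tail thus divides $n'\in[n/2,n]$ blocks into $K'\in[K/2,K]$ chunks. Since $L_{\min}\le n/(2K)\le n'/K'\le2n/K\le L$, an admissible tail exists.

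**Counting paths.** A path from $0$ to $n$ uses exactly one switch arc in each stage. It moves from lane $0$ to some $\sigma\in U$, then to a neighbor $\sigma'\in V$, then back to lane $0$.

Let $i_1,i_2,i_3$ be the numbers of midpoints it visits in the three stages. Every choice of $i_1,i_3\in[1,Tq]$, $i_2\in[1,T]$ and neighboring $\sigma,\sigma'$ gives exactly one path. Its switch arcs are identified by the labels

$$(i_1,\sigma),\qquad(i_2,\sigma,\sigma'),\qquad(i_3,\sigma').\tag{3}$$

Before the tail, the path has $3T+i_1+i_2+i_3$ arcs. It therefore has $K$ arcs exactly when

$$i_1+i_2+i_3=Tq+2.\tag{4}$$

Let $\mathcal S$ be the set of these paths. Then $|\mathcal S|\ge wd\ge3$, and

$$|\mathcal S|=wd\sum_{i_2=1}^T(Tq+1-i_2)\ \ge\ \frac{wdT^2q}{2}\ \ge\ \frac{Knd}{80000}.$$

Because $2n\le KL\le M\le nL$, we have $M/16\le nd\le2M$. Hence $|\mathcal S|=\Omega(KM)$. Since $Tw\le n$ and $Tq\le K$, the graph has $O(Tqw+Twd+K)=O(M)$ arcs.

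**Few questions suffice.** Call the tail arcs and the arcs between midpoints *short*. As chunks, the short arcs are pairwise disjoint. Let $\mathcal I$ contain the following intervals, restricted to those that lie in the document and have at least two blocks:

1. all two-block intervals;
2. all intervals of at most $L+2$ blocks with an endpoint divisible by $w$;
3. the four intervals in (2) for every arc;
4. all prefixes of those four intervals for every short arc.

Types 1 and 2 contribute $O(n)$ intervals because $L\le16w$. Type 3 contributes $O(M)$. Type 4 contributes $O(n)$ by disjointness.

The family is splittable. An interval of type 2 splits off a two-block interval at the end opposite a divisible endpoint. An interval arising from a short arc splits off its last two blocks. Every other interval of type 3 has at least $4w$ blocks, so it splits at an interior multiple of $w$ into two intervals of type 2.

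Proposition 3 now supplies $O(M)$ questions. This is at most $m$ if $c_1$ is a large enough absolute constant.

**Pairwise ties.** Fix distinct $S,S'\in\mathcal S$. By (2) and Proposition 3, there are positive weights under which the value of any partition $S''$ into $K$ chunks is a constant plus $|S''\cap(S\cup S')|$. The optimal partitions are then exactly those contained in $S\cup S'$.

Such a partition $S''$ belongs to $\mathcal S$. It shares two of its three switch arcs with one of $S$ and $S'$. Under (4), any two of the labels (3) determine the whole path, so $S''\in\{S,S'\}$.

Thus $\mathcal S$ is pairwise tied. Proposition 1 gives size $\Omega(KM)=\Omega(K\min\{m,nW\})$. ∎

## Appendix C. Full proof of Theorem 2

The grid and tiles are those of §5.2.

**Runs and hooks.** The chunk $[t,t+D]$ contains both $p+i$ and $p+D$ exactly when $p\le t\le p+i$. This verifies the run. For the hook, the chunk contains the evidence exactly when $p\le t\le p+D$. Given that, it contains the first hit when $t\le p+i$ and the second when $t\ge p+D-i'$.

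The one-cell run at $p$ is covered by no admissible chunk other than $[p,p+D]$.

**Schedule.** Form $s$ consecutive bins of $\lfloor D/s\rfloor\ge7$ columns each. Put one variable in each column of a bin, except for five empty columns. Then

$$\nu=s\big(\lfloor D/s\rfloor-5\big)\ge L-6s.$$

Consider a range of $g$ columns, at least five of which are empty. We claim that its variables can be moved to any prescribed positions in $O(g^2)$ layers. Shifts achieve any order-preserving placement in $O(g^2)$ layers, so we may first pack the variables beside a gap of five empty columns. Five shifts move the gap past one variable. A swap followed by one shift exchanges the two variables beside the gap. A pass of bubble sort therefore takes $O(g)$ layers, and $g$ passes produce any order. Variables that are not moving use keep tiles.

First reverse all bins in parallel. Then reverse the order of the bins by odd–even transposition sort, which takes $s$ rounds of disjoint adjacent exchanges. In total there are $O(s(L/s)^2)$ layers, so the construction fits in $O(L^3/s)$ blocks. Only swap tiles change the order of the variables, so every pair of variables meets in a swap tile.

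**Budget.** For each variable, list the cells labeled by its literals, tile by tile, counting shared cells once. The tiles contribute the following sequences:

- keep: $\alpha,\bar\alpha,\alpha$;
- shift: $\alpha,\bar\alpha,\alpha,\bar\alpha$;
- swap: $\alpha,\bar\alpha,\alpha,\bar\alpha$ for one variable and $\beta,\bar\beta,\beta$ for the other.

So each list alternates. If a list has odd length, add the complementary literal directly below its final cell. Every assignment now selects half of each list and exactly one product cell in each swap. All $S_z$ therefore have the same size $k$. Set $B=kL$.

**Constraints.** We choose a collection $\mathcal Z$ of runs and hooks. In keep and shift tiles, take every pair of consecutive cells in the list. Also pair each added cell with the cell above it. In a swap tile, number the rows $0,1,2$ and the columns $1,\dots,7$, and take:

- the vertical pairs $\{(0,1),(1,1)\}$, $\{(0,7),(1,7)\}$ and $\{(1,6),(2,6)\}$;
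- the runs in row 1 on columns 1–3, 2–5 and 4–6;
- the hook formed by row 0, columns 4–7, and row 1, columns 3–4;
- the hook formed by row 1, columns 3–4, and row 2, columns 1–3.

We claim that a set of labeled cells meets every $Z\in\mathcal Z$ exactly once if and only if it is some $S_z$. The labels in each $Z$ sum to $1$, which proves one direction.

For the converse, read $z$ from the first row and proceed down the layers. Keep tiles, shift tiles and added cells are forced by their pairs. In a swap with inputs $\alpha$ and $\beta$, let $y_c$ indicate whether cell $(1,c)$ is selected. The constraints give $y_1=1-\alpha$ and

$$y_2+y_3=\alpha,\qquad y_3+y_4=1-\beta,\qquad y_2+y_3+y_4+y_5=1.$$

The only binary solution is $(y_2,y_3,y_4,y_5)=(\alpha\beta,\alpha\bar\beta,\bar\alpha\bar\beta,\bar\alpha\beta)$. The remaining constraints force $y_6=\alpha$, $y_7=\bar\beta$, and the outputs $\beta$ and $\bar\alpha$. This proves the claim.

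**Questions.** Use one question for each $Z\in\mathcal Z$ and the one-cell run for each labeled cell. There are $O(n)$ questions, and the value of every label is a coordinate of $v(S_z)$. The labels include each $z_i$ and, for each $i\ne j$, a product of a literal of $z_i$ with a literal of $z_j$. Expanding these products proves part 1. It also shows that every $Q$ of degree at most two can be written on $\{0,1\}^\nu$ as

$$Q(z)=\text{const}+\sum_{p\in S_z}\gamma_p$$

for suitable real numbers $\gamma_p$ on the labeled cells.

**Weights.** Let $\Lambda=1+\sum_p|\gamma_p|$, and let $\deg(p)$ be the number of sets in $\mathcal Z$ that contain $p$. Give each $Z$ the weight $2\Lambda$. Give the one-cell run at $p$ the weight $A-\Lambda\deg(p)+\gamma_p$, which is positive when $A$ is large.

Let $S$ be any feasible solution, and let $Y$ be the set of labeled cells whose full-length chunks belong to $S$. The value of $S$ is

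$$A|Y|+\Lambda\sum_{Z\in\mathcal Z}\Big(2\cdot\mathbf 1[S\text{ covers the question of }Z]-|Y\cap Z|\Big)+\sum_{p\in Y}\gamma_p.$$

The budget gives $|Y|\le k$, with equality for every $S_z$. The other two terms are bounded independently of $A$. For large $A$, every optimum therefore has $|Y|=k$. This exhausts the budget, so $S=Y$.

The summand for $Z$ is now $1$ if $|Y\cap Z|=1$ and at most $0$ otherwise. The last sum varies by less than $\Lambda$, so an optimum meets every $Z$ exactly once and equals some $S_z$. On these solutions the value is a constant plus $Q(z)$, which proves part 2. ∎
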